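# Nearly Tight Utility Bounds for Every Model Class under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $\log^3 n$, the optimal excess population risk of $\epsilon$-differentially private learning for every class of bounded real-valued models with Lipschitz losses. The risk is the non-private rate plus
$$\sup_{0<r\le1}\ r\min\Big\{1,\frac{\mathrm{sk}(r)}{n\epsilon}\Big\},$$
where $\mathrm{sk}(r)$ is the number of bits needed to describe a model so that its prediction at any one input is recovered with expected error $r$. The upper bound holds with high probability. It needs no convexity, smoothness or Polyak-Łojasiewicz condition.

For norm-bounded ReLU networks with $p$ parameters, fixed depth and arbitrary width, we obtain $\tilde{\mathcal O}\big(\frac1{\sqrt n}+\min\{\frac{\sqrt p}{n\epsilon},\frac1{\sqrt{n\epsilon}}\}\big)$. This rate was known for convex generalized linear models under $(\epsilon,\delta)$-privacy, and it is optimal even under that weaker notion. A Generalized Bernstein condition turns the bound into $\tilde{\mathcal O}(1/n)$ with respect to $n$. The algorithm is not computationally efficient, and its output may lie outside the model class.

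## 1. Introduction

A trained model can reveal information about the people in its training set. Differential privacy (DP) (Dwork et al. 2006) limits this leakage at some cost in accuracy. The cost is usually measured by the excess population risk, in terms of the sample size $n$, the number of parameters $p$ and the privacy budget $\epsilon$.

For convex Lipschitz losses, the cost of $(\epsilon,\delta)$-DP is of order $\frac{\sqrt p}{n\epsilon}$ (Bassily, Smith and Thakurta 2014; Bassily et al. 2019). Kang, Liu, Li and Wang (2022) sought this rate with high probability for non-convex and non-smooth models, including simple neural networks. Their analysis assumes the Polyak-Łojasiewicz (PL) condition, which excludes all spurious local minima. Without such an assumption, the general tool is the exponential mechanism. It costs $\frac p{n\epsilon}$, and for arbitrary non-convex losses this cannot be improved (Ganesh, Thakurta and Upadhyay 2023).

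A learning loss, however, depends on the parameters only through a prediction. This suggests looking for the answer in the model class itself:

*Which models admit a high probability privacy cost of order $\frac{\sqrt p}{n\epsilon}$, and what is the optimal bound for an arbitrary model?*

We answer this question for pure DP. The contributions are as follows.

(1) We give an $\epsilon$-DP algorithm, **Chained Sketch Selection**, with a high probability excess population risk bound for every model class and every Lipschitz loss.

(2) We prove a lower bound that matches it within $\log^3n$ for every class.

(3) We show that under a Generalized Bernstein condition the same algorithm has no $1/\sqrt n$ term.

(4) We apply the bound to norm-bounded deep ReLU networks, reducing the privacy cost from $\frac p{n\epsilon}$ to $\min\{\frac{\sqrt p}{n\epsilon},\frac1{\sqrt{n\epsilon}}\}$. The comparison is with the globally best network, under any data distribution.

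Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm and the general bounds. Section 5 treats neural networks and Section 6 concludes. Proofs are in Appendix A.

**Table 1.** Excess population risk bounds, without logarithms and norm factors. $\Phi$ and $\Psi$ are defined in (1). E. means in expectation and H.P. with high probability.

| | Assumptions | Privacy | Utility bound | Type |
|---|---|---|---|---|
| Bassily et al. 2019 | convex | $(\epsilon,\delta)$ | $\frac1{\sqrt n}+\frac{\sqrt p}{n\epsilon}$ | E. |
| Arora et al. 2022 | convex, linear model | $(\epsilon,\delta)$ | $\frac1{\sqrt n}+\min\{\frac{\sqrt p}{n\epsilon},\frac1{\sqrt{n\epsilon}}\}$ | E. |
| Kang et al. 2022 | Hölder smooth, PL | $(\epsilon,\delta)$ | $\frac{\sqrt p}{n\epsilon}$ | H.P. |
| Exponential mechanism | ReLU network | $\epsilon$ | $\frac1{\sqrt n}+\frac p{n\epsilon}$ | H.P. |
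| Theorems 1 and 2 | any class | $\epsilon$ | $\Phi+\Psi$ (tight) | H.P. |
| Theorem 4 | ReLU network | $\epsilon$ | $\frac1{\sqrt n}+\min\{\frac{\sqrt p}{n\epsilon},\frac1{\sqrt{n\epsilon}}\}$ | H.P. |
| Theorem 4 | ReLU network, Bernstein | $\epsilon$ | $\frac pn+\frac{\sqrt p}{n\epsilon}$ | H.P. |

## 2. Related Work

The closest results concern binary classification. Beimel, Nissim and Stemmer (2019) characterized pure DP learning by the representation dimension, and Feldman and Xiao (2015) identified that dimension with one-way communication complexity. Li, Wang and Ye (2024; 2025) obtained nearly optimal agnostic rates.

For real-valued classes, Arunachalam, Quek and Smolin (2021) showed that a pure DP learner yields a communication protocol. Jung, Kim and Tewari (2020) and Golowich (2021) gave necessary or sufficient conditions for $(\epsilon,\delta)$-DP regression. To our knowledge, no earlier result gives matching rates for general real-valued classes. A direct use of the binary method works at one accuracy $r$ and gives $r+\frac{\mathrm{sk}(r)}{n\epsilon}$. When $\mathrm{sk}(r)\approx\min\{r^{-2},p\}$, this is only $\min\{(n\epsilon)^{-1/3},\frac p{n\epsilon}\}$.

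In non-convex private optimization, Lowy, Ghafelebashi and Razaviyayn (2023) and Menart et al. (2024) obtained fast rates under PL-type conditions. Like Kang et al. (2022), they use efficient algorithms that return parameters, so their results are not comparable with ours. For neural networks, Bassily, Mohri and Suresh (2022) proved pure DP margin bounds that depend on the width. Shen et al. (2023) studied well-specified models and the neural tangent regime.

Our proofs use several known ideas:

- Selection along a chain of nets appears in online learning (Cesa-Bianchi et al. 2017) and in multilevel Gibbs algorithms (Asadi and Abbe 2020). Błasiok et al. (2019) used chaining for private query release.
- Penalizing a predictor by its disagreement with the class is the device of Li, Wang and Ye. We apply it at every scale.
- The lower bound follows Beimel et al. and Feldman and Xiao, one scale at a time.
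- The network sketches combine the sign sketch of Kremer, Nisan and Ron (1999) with multilevel Monte Carlo (Giles 2008). They are close to the approximate descriptions that Daniely and Granot (2019; 2024) used for non-private generalization.

## 3. Preliminaries

The dataset $D=(z_1,\dots,z_n)$ consists of examples $z=(x,y)\in\mathcal X\times\mathcal Y$. We take $\mathcal X$ finite to avoid questions of measurability. No bound depends on its size.

A *predictor* is a function $h:\mathcal X\to[-1,1]$, and the *model class* $\mathcal F$ is a non-empty closed set of predictors. A learner may return any predictor. Throughout, $n\ge3$, $0<\epsilon\le1$ and $0<\zeta<1/2$. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$.

**Definition 1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in S]+\delta$ for every event $S$ and all $D,D'$ differing in one example. It is $\epsilon$-DP, or pure DP, if $\delta=0$.

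**Assumption 1 ($G$-Lipschitz).** The loss is $\ell(z,h)=\phi(z,h(x))$, where every $\phi(z,\cdot)$ is $G$-Lipschitz on $[-1,1]$.

Examples are the $q$-th power hinge and distance losses with $q\ge1$ and bounded labels, and non-convex losses such as the ramp loss.

The examples are drawn independently from $P$, and $P_n$ is their empirical distribution. Let $R(h)=\mathbb E_P\,\ell(z,h)$ and $R_n(h)=\mathbb E_{P_n}\ell(z,h)$, and let $f^*$ minimize $R$ over $\mathcal F$. The excess population risk of $h$ is $R(h)-R(f^*)$.

**Definition 2 (Fat-shattering dimension).** $\mathrm{fat}(r)$ is the largest $d$ for which there are inputs $x_1,\dots,x_d$ and levels $s_1,\dots,s_d$ with the following property. For every $v\in\{\pm1\}^d$, some $f_v\in\mathcal F$ satisfies $v_i(f_v(x_i)-s_i)\ge r$ for all $i$.

**Definition 3 (Sketch length).** An *$r$-sketch of length $b$* is a random list of $2^b$ predictors, together with a possibly randomized rule that, given the list and $f\in\mathcal F$, selects a member $g$ such that
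$$\mathbb E|g(x)-f(x)|\le r\qquad\text{for every }x\in\mathcal X .$$
The law of the list does not depend on $f$, and the expectation is over both the list and the rule. We write $\mathrm{sk}(r)$ for the least length of an $r$-sketch.

Equivalently, a sender who knows $f$ transmits $b$ bits to a receiver who knows $x$, using shared randomness. The member $g$ need not be accurate at all inputs at once, so $\mathrm{sk}(r)$ can be far below the metric entropy. For linear functions on the unit ball it is $\mathcal O(r^{-2})$ in every dimension.

**Lemma 1.** Let $0<r\le1$.

(a) There is a random list $\mathcal M(r)$ with $\log|\mathcal M(r)|\lesssim\mathrm{sk}(r/4)\log n$, in which every $f\in\mathcal F$ has a random member $g$ with $\mathbb P[|g(x)-f(x)|>r]\le\frac1{4n}$ for every $x$.

(b) $\mathrm{fat}(r)\le6\,\mathrm{sk}(r/4)$.

Our bounds are stated in terms of
$$\Phi=\sup_{0<r\le1}r\min\Big\{1,\sqrt{\frac{\mathrm{fat}(r)}n}\Big\},\qquad\Psi=\sup_{0<r\le1}r\min\Big\{1,\frac{\mathrm{sk}(r)}{n\epsilon}\Big\}.\tag{1}$$

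## 4. Nearly Tight Utility Bounds for Differentially Private Models

### 4.1. Privacy Guarantees

Put $r_k=2^{-k}$, and let $K$ be the largest integer with $r_K\ge8\max\{\Psi,1/n\}$. If $K<1$, the algorithm returns the zero predictor.

Otherwise it builds a predictor from coarse to fine. Given predictors $g_1,\dots,g_K$, define pointwise
$$h_0=0,\qquad h_k=\operatorname{median}\{h_{k-1}-3r_k,\ g_k,\ h_{k-1}+3r_k\}.\tag{2}$$
Thus level $k$ moves every prediction by at most $3r_k$, even where its sketch is wrong. The cost of level $k$ is
$$\Delta_k=R_n(h_k)-R_n(h_{k-1})+108\,Gr_k\,\mathrm{pen}_k(h_k),\qquad\mathrm{pen}_k(h)=\min_{f\in\mathcal F}P_n\big(|f-h|>r_k\big).$$

**Algorithm 1: Chained Sketch Selection**

1. Set $\zeta'=\zeta/(8K)$. Independently of $D$, form each list $\mathcal L_k$ by joining $\lceil\log(1/\zeta')\rceil$ independent copies of $\mathcal M(r_k)$.
2. For $k=1,\dots,K$, with $\hat g_1,\dots,\hat g_{k-1}$ already chosen:
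   - For each $g\in\mathcal L_k$, compute
   $$Q_k(g)=\min_{g_{k+1}\in\mathcal L_{k+1},\dots,g_K\in\mathcal L_K}\ \sum_{j\ge k}\Delta_j(\hat g_1,\dots,\hat g_{k-1},g,g_{k+1},\dots,g_K).$$
   - Draw $\hat g_k\in\mathcal L_k$ with probability proportional to $\exp\big(-\frac{n\epsilon\,Q_k(g)}{456\,KGr_k}\big)$.
3. Build $\hat h_1,\dots,\hat h_K$ from $\hat g_1,\dots,\hat g_K$ by (2), and return $\hat h=\hat h_K$.

**Lemma 2.** Under Assumption 1, Algorithm 1 is $\epsilon$-DP.

The proof is in Appendix A.2. The score $Q_k$ has sensitivity $\mathcal O(Gr_k/n)$, so the long lists at fine scales are searched with little noise.

### 4.2. Analysis of the excess population risk

**Theorem 1.** Under Assumption 1, for every $\mathcal F$ and $P$, Algorithm 1 satisfies with probability at least $1-\zeta$
$$R(\hat h)-R(f^*)\lesssim G\left((\Phi+\Psi)\log^3n+\sqrt{\frac{\log(1/\zeta)}n}+\frac{\log n\,\log(n/\zeta)}{n\epsilon}\right).$$

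Appendix A.3 contains the proof, which we outline here. Up to logarithms, level $k$ loses $r_k\,\mathrm{sk}(r_k/4)/(n\epsilon)\lesssim\Psi$ in empirical risk.

Generalization needs more care. The lists may be much richer than $\mathcal F$, and a union bound over them would put $\mathrm{sk}$ in place of $\mathrm{fat}$ in $\Phi$. The penalties let us compare $\hat h$ with a function assembled from $K$ members of $\mathcal F$, and such functions generalize almost as well as $\mathcal F$ does. A second, independent sketch transfers this comparison from the sample to the population.

We next show that the bound is tight. Let
$$\mathrm{Risk}(\epsilon,\delta)=\sup_\ell\ \inf_{\mathcal A}\ \sup_P\ \mathbb E\big[R(\mathcal A(D))-R(f^*)\big],$$
where $\ell$ ranges over $1$-Lipschitz losses and $\mathcal A$ over $(\epsilon,\delta)$-DP learners.

Call $\mathcal F$ *normalized* if at some input it attains both $1$ and $-1$. Any class with two or more members takes this form after centering at each input and rescaling.

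**Theorem 2.** (a) For every $\mathcal F$ and $0\le\delta\le\epsilon$,
$$\mathrm{Risk}(\epsilon,\delta)\gtrsim\sup_{0<r\le1}r\min\Big\{1,\sqrt{\frac{\mathrm{fat}(r)}n}+\frac{\mathrm{fat}(r)}{n\epsilon}\Big\}.$$

(b) For every normalized $\mathcal F$,
$$\Phi+\Psi\ \lesssim\ \mathrm{Risk}(\epsilon,0)\ \lesssim\ (\Phi+\Psi)\log^3n .$$

The proof is in Appendix A.4. Its main step converts a pure DP learner with risk $\alpha$ into an $r$-sketch of about $n\epsilon\alpha/r$ bits, for every $r>8\alpha$.

**Remark 1.** The product $n\epsilon\Psi$ increases to $\sup_r r\,\mathrm{sk}(r)$ as $n\epsilon\to\infty$. For a general model, this supremum takes the place of $\sqrt p$ in the bound $\frac{\sqrt p}{n\epsilon}$.

Following Kang et al. (2022), we use a Bernstein condition to remove the $1/\sqrt n$ term. Since $\hat h$ may lie outside $\mathcal F$, we need a stronger form than theirs, covering all predictors.

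**Assumption 2 (Generalized Bernstein condition).** Every predictor $h$ satisfies $\mathbb E(\ell(z,h)-\ell(z,f^*))^2\le B\,(R(h)-R(f^*))$.

For example, the square loss with labels in $[-1,1]$ satisfies it with $B=16$ when the regression function belongs to $\mathcal F$.

**Theorem 3.** Under Assumptions 1 and 2, Algorithm 1 satisfies with probability at least $1-\zeta$
$$R(\hat h)-R(f^*)\lesssim G\Psi\log^3n+\frac{(B+G)\,\mathrm{sk}(1/n)\log^2n}n+\Big(\frac Bn+\frac G{n\epsilon}\Big)\log n\,\log\frac n\zeta .$$

The proof is in Appendix A.5.

## 5. Neural Networks

Let $\mathcal X$ lie in the Euclidean unit ball, and let $\sigma$ be the ReLU or a leaky ReLU. Consider networks
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))$$
with scalar output, $p$ weights and at most $H$ units per layer. We treat two classes. Below, $c$ is a large universal constant.

- **Frobenius class.** Here $\|W_l\|_F\le1$ for all $l$. Put $V=(cL\log^2(nL))^L$.
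- **Spectral class.** Here $\|W_l\|_{\rm op}\le1$, and the Euclidean norms of the rows of $W_l$ sum to at most $\beta_l$. Put $\beta=\sum_l\beta_l$ and $V=c(\beta^2+L)\log(2H)$.

The first value of $V$ does not depend on the width, and the second is polynomial in the depth. Other norm bounds reduce to these by homogeneity. Without privacy, these classes were analyzed by Golowich, Rakhlin and Shamir (2018) and by Bartlett, Foster and Telgarsky (2017).

**Theorem 4.** Both classes satisfy
$$\mathrm{sk}(r)\le\min\{V/r^2,\ cp\log(nL)\}\qquad\text{for }\tfrac1{4n}\le r\le1 .$$
Hence, under Assumption 1, Algorithm 1 is $\epsilon$-DP and satisfies with probability at least $1-\zeta$
$$R(\hat h)-\min_\theta R(f_\theta)=\tilde{\mathcal O}\left(G\sqrt{\frac Vn}+G\min\Big\{\frac{\sqrt{Vp}}{n\epsilon},\sqrt{\frac V{n\epsilon}}\Big\}\right),$$
where $\tilde{\mathcal O}$ hides a fixed power of $\log(nL/\zeta)$. If Assumption 2 also holds, the first term can be replaced by $(B+G)p/n$.

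The proof is in Appendix A.6. For the Frobenius class, each unit is an average of units in the previous layer. We describe many sampled units coarsely and a few finely. Their indices are never transmitted, which removes the dependence on the width.

**Remark 2.** Suppose $\mathcal X$ contains the standard basis of the input space $\mathbb R^{d_0}$. For $d\le d_0$, a network of width one with first layer in $\{0,d^{-1/2}\}^d$ shatters $d$ basis vectors at scale $1/(2\sqrt d)$. Theorem 2(a) then gives, for the Frobenius class and $n\epsilon\ge1$,
$$\mathrm{Risk}(\epsilon,\delta)\gtrsim\frac1{\sqrt n}+\min\Big\{\frac{\sqrt{d_0}}{n\epsilon},\frac1{\sqrt{n\epsilon}}\Big\}.$$
Such a network has $p=d_0+L-1$ weights. So at fixed depth, the dependence on $p$, $n$ and $\epsilon$ in the displayed bound of Theorem 4 is optimal up to logarithms, even when $\delta>0$.

**Remark 3.** The output must be allowed to leave the class. Already for $L=1$, an $\epsilon$-DP algorithm that returns a vector in the unit ball has worst-case excess empirical risk $\Omega(\min\{1,\frac p{n\epsilon}\})$ (Bassily, Smith and Thakurta 2014).

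## 6. Conclusions

Under pure DP, the optimal excess population risk of a model class is determined, up to logarithms, by its fat-shattering dimension and its sketch length. For norm-bounded ReLU networks this gives the high probability privacy cost $\tilde{\mathcal O}(\frac{\sqrt p}{n\epsilon})$, with no condition on the optimization landscape.

These results are information-theoretic, since Algorithm 1 searches exponentially long lists. Efficient versions for special classes remain open, as does a characterization for all real-valued classes when $\delta>0$.

## A. Details of Proofs

By rescaling the loss we take $G=1$. If $K<1$, then $\max\{\Psi,1/n\}>1/16$. Theorems 1 and 3 then hold because the excess risk never exceeds $2$. We therefore assume $K\ge1$, so that
$$K\le\log_2n,\qquad r_K<16\max\{\Psi,1/n\}.$$

### A.1. Proof of Lemma 1

(a) Let $m$ be the least odd integer that is at least $8\log(4n)$. Take $m$ independent $(r/4)$-sketches. Let $\mathcal M(r)$ consist of all pointwise medians formed from one member of each list, and let $g$ be the median of the members selected for $f$.

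At a fixed $x$, each selected member errs by more than $r$ with probability at most $1/4$. The median errs by more than $r$ only if at least half of them do. By Hoeffding's inequality this has probability at most $e^{-m/8}\le\frac1{4n}$.

(b) Let $d=\mathrm{fat}(r)$. Draw $v$ uniformly from $\{\pm1\}^d$ and apply an $(r/4)$-sketch to $f_v$. The sign of $g(x_i)-s_i$ equals $v_i$ with probability at least $3/4$.

The list is independent of $v$, and the $v_i$ are independent. By Fano's inequality, the index of $g$ must therefore carry at least $d(1-H_2(1/4))\ge d/6$ bits, where $H_2$ is the binary entropy. ∎

### A.2. Privacy and the Optimization Error

We use the exponential mechanism (McSherry and Talwar 2007) in the following form. Suppose that replacing one example changes each score $Q(g)$, $g\in\mathcal L$, by at most $s$. Then sampling with weights $e^{-\epsilon_0Q(g)/(2s)}$ is $\epsilon_0$-DP. With probability at least $1-\zeta'$, the sampled score is within $\frac{2s}{\epsilon_0}\log\frac{|\mathcal L|}{\zeta'}$ of the minimum.

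**Proof of Lemma 2.** Fix the lists. For fixed $g_1,\dots,g_K$, the predictors $h_k$ do not depend on $D$, and $|\ell(z,h_k)-\ell(z,h_{k-1})|\le3r_k$ for every $z$.

Replacing one example changes $\mathrm{pen}_k(h_k)$ by at most $1/n$. It therefore changes $\Delta_k$ by at most $114r_k/n$, and $Q_k(g)$ by at most
$$\sum_{j\ge k}\frac{114r_j}n\le\frac{228r_k}n .$$
So each draw is $(\epsilon/K)$-DP, and adaptive composition gives the claim. ∎

For $k\le K$ we have $r_k/4>\Psi$. By (1), this forces $r_k\,\mathrm{sk}(r_k/4)\le4n\epsilon\Psi$. Hence
$$\Lambda:=\sum_{k=1}^Kr_k\log\frac{|\mathcal L_k|}{\zeta'}\lesssim n\epsilon\Psi\log^2n+\log\frac n\zeta,$$
and
$$\mathcal E:=r_K+\frac{456K\Lambda}{n\epsilon}\lesssim\Psi\log^3n+\frac{\log n\,\log(n/\zeta)}{n\epsilon}.\tag{3}$$

**Lemma 3.** For every $D$ and $f\in\mathcal F$, with probability at least $1-\zeta/4$,
$$R_n(\hat h)+108\sum_{k=1}^Kr_k\,\mathrm{pen}_k(\hat h_k)\le R_n(f)+\mathcal E .$$

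**Proof.** By Lemma 1(a) and a union bound, one copy of $\mathcal M(r_k)$ contains a member within $r_k$ of $f$ at all of $x_1,\dots,x_n$ with probability at least $3/4$. So with probability at least $1-K\zeta'$, every $\mathcal L_k$ contains such a member $g_k$.

For this sequence no clipping occurs on the sample. Indeed, $|h_0-f|\le r_0$, and inductively $|g_k-h_{k-1}|\le r_k+r_{k-1}=3r_k$ at every sample point. Thus $h_k=g_k$ on the sample and all penalties vanish. It follows that
$$\min Q_1\le R_n(f)+r_K-R_n(h_0).$$

With probability at least $1-K\zeta'$, every draw satisfies
$$Q_k(\hat g_k)\le\min Q_k+\frac{456Kr_k}{n\epsilon}\log\frac{|\mathcal L_k|}{\zeta'} .$$
Since $\Delta_k$ depends only on the first $k$ choices, $Q_k(\hat g_k)=\Delta_k(\hat g)+\min Q_{k+1}$, where $Q_{K+1}=0$. Summing over $k$ gives
$$\sum_k\Delta_k(\hat g)\le\min Q_1+\frac{456K\Lambda}{n\epsilon}.$$
The risks on the left telescope to $R_n(\hat h)-R_n(h_0)$. The total failure probability is at most $2K\zeta'=\zeta/4$. ∎

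### A.3. Proof of Theorem 1

Let $\mathcal G_k$ be the set of predictors $h_k$ that (2) can produce from the lists. It is independent of $D$ and has at most $N_k=\prod_{j\le k}|\mathcal L_j|$ elements. Put
$$\xi_k=\frac8n\log\frac{N_k|\mathcal L_k|}{\zeta'} .$$
Since $\sum_{k\ge j}r_k\le2r_j$ and $\Lambda\ge1$, we have
$$\sum_kr_k\Big(\xi_k+\frac3n\Big)\lesssim\frac\Lambda n\le\mathcal E .$$

**Lemma 4.** With probability at least $1-\zeta/2$, for all $k\le K$, $h\in\mathcal G_k$ and $f\in\mathcal F$,
$$P(|f-h|>3r_k)\le2P_n(|f-h|>r_k)+\xi_k+3/n .$$

**Proof.** Fix $k$ and the lists, and write $r=r_k$. Draw an independent copy $\mathcal M$ of $\mathcal M(r)$.

For a fixed set $A$, the Chernoff bound gives $\mathbb P[P_n(A)<P(A)/2]\le e^{-nP(A)/8}$. A union bound shows that with probability at least $1-\zeta'$ over $(D,\mathcal M)$,
$$P(|g-h|>2r)\le2P_n(|g-h|>2r)+\xi_k\qquad\text{for all }g\in\mathcal M,\ h\in\mathcal G_k.\tag{4}$$
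By Markov's inequality, outside a set of datasets of probability $4\zeta'$, (4) holds with probability at least $3/4$ over $\mathcal M$. Fix such a dataset and any $f\in\mathcal F$.

The member $g\in\mathcal M$ selected for $f$ satisfies $\mathbb E\,(P+P_n)(|g-f|>r)\le\frac1{2n}$. So $(P+P_n)(|g-f|>r)\le1/n$ with probability at least $1/2$. Some outcome satisfies both this and (4). For that outcome and every $h\in\mathcal G_k$,
$$\begin{aligned}P(|f-h|>3r)&\le P(|g-h|>2r)+\tfrac1n\\&\le2P_n(|g-h|>2r)+\xi_k+\tfrac1n\\&\le2P_n(|f-h|>r)+\xi_k+\tfrac3n .\end{aligned}$$
The resulting inequality does not involve $\mathcal M$, and $f$ was arbitrary. A union bound over $k$ costs $4K\zeta'=\zeta/2$. ∎

For $f_1,\dots,f_K\in\mathcal F$, define
$$u_0=0,\qquad u_k=\operatorname{median}\{u_{k-1}-12r_k,\ f_k,\ u_{k-1}+12r_k\}.$$
Let $\mathcal U$ be the set of all predictors $u_K$ obtained in this way.

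**Lemma 5.** With probability at least $1-\zeta/4$,
$$\Gamma:=\sup_{u\in\mathcal U}\big[(R-R_n)(u)-(R-R_n)(f^*)\big]\lesssim\Phi\log^{5/2}n+\sqrt{\frac{\log(1/\zeta)}n}.$$

**Proof.** Let $\omega_i$ and $\omega_{ik}$ be independent random signs, and put
$$\mathfrak R=\max_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\omega_if(x_i).$$
Maurer (2016) proved that for $1$-Lipschitz functions $\psi_i$ on Euclidean space and any class of vector-valued maps $F$,
$$\mathbb E\sup_F\sum_i\omega_i\psi_i(F(x_i))\le\sqrt2\,\mathbb E\sup_F\sum_{i,k}\omega_{ik}F_k(x_i).$$
The value $u_K(x)$ is a $1$-Lipschitz function of $(f_1(x),\dots,f_K(x))$ in the maximum norm, hence in the Euclidean norm. Symmetrization and McDiarmid's inequality therefore give, with probability at least $1-\zeta/4$,
$$\Gamma\le2\sqrt2K\,\mathfrak R+\sqrt{8\log(4/\zeta)/n}.$$

It remains to bound $\mathfrak R$. Mendelson and Vershynin (2003) showed that for every probability measure, the $L_2$ covering numbers of $\mathcal F$ satisfy $\log N(t)\lesssim\mathrm{fat}(c_0t)\log(2/t)$ for $0<t<1$, with a universal $c_0\in(0,1]$. Dudley's entropy bound states that for $0<a\le1$,
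$$\mathfrak R\lesssim a+\frac1{\sqrt n}\int_a^1\sqrt{\log N(t)}\,dt .$$
Take $a=\max\{2\Phi/c_0,1/n\}$. If $a>1$, then $\mathfrak R\le1\lesssim\Phi$. Otherwise (1) gives $\sqrt{\mathrm{fat}(c_0t)/n}\le\Phi/(c_0t)$ for $t\ge a$. In both cases $\mathfrak R\lesssim\Phi\log^{3/2}n+1/n$. ∎

**Proof of Theorem 1.** Assume the events of Lemma 3 with $f=f^*$, Lemma 4 and Lemma 5. They hold together with probability at least $1-\zeta$.

Let $f_k\in\mathcal F$ attain $q_k:=\mathrm{pen}_k(\hat h_k)$, and let $u=u_K$ be built from $f_1,\dots,f_K$. We claim that at every input
$$|u-\hat h|\le3r_K+36\sum_{k=1}^Kr_k\,\mathbf 1\{|f_k-\hat h_k|>3r_k\}.\tag{5}$$

Fix the input and set $f_0=0$. Let $k\in\{0,\dots,K\}$ be the largest index such that $|f_j-\hat h_j|\le3r_j$ for all $j\le k$. For $1\le j\le k$,
$$|f_j-f_{j-1}|\le3r_j+3r_j+3r_{j-1}=12r_j,$$
so $u_k=f_k$. If $k=K$, this proves (5). Otherwise the indicator at level $k+1$ equals one, and
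$$|u-\hat h|\le3r_k+\sum_{j>k}(12+3)r_j\le18r_k=36r_{k+1}.$$
So (5) holds in this case too.

Integrating (5) under $P_n$, and under $P$ with the help of Lemma 4, gives
$$R_n(u)\le R_n(\hat h)+3r_K+36\sum_kr_kq_k,$$
$$R(\hat h)\le R(u)+3r_K+36\sum_kr_k\Big(2q_k+\xi_k+\frac3n\Big).$$
Also $R(u)-R(f^*)\le R_n(u)-R_n(f^*)+\Gamma$. Combining the three inequalities,
$$R(\hat h)-R(f^*)\le\Big[R_n(\hat h)+108\sum_kr_kq_k-R_n(f^*)\Big]+6r_K+36\sum_kr_k\Big(\xi_k+\frac3n\Big)+\Gamma .$$
The bracket is at most $\mathcal E$ by Lemma 3, and the next two terms are $\lesssim\mathcal E$. Now apply (3) and Lemma 5. ∎

### A.4. Proof of Theorem 2

We use one fact twice. Let $\delta\le\epsilon\le1$. On adjacent datasets, the output laws of an $(\epsilon,\delta)$-DP algorithm are within total variation distance $e^\epsilon-1+\delta\le3\epsilon$. Coupling the examples one by one gives
$$\mathrm{TV}\big(\mathcal A(P^n),\mathcal A(P'^n)\big)\le3n\epsilon\,\mathrm{TV}(P,P').\tag{6}$$

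**Part (a).** Let $d=\mathrm{fat}(r)\ge1$, with inputs $x_i$ and levels $s_i$ as in Definition 2. Write $[t]_r$ for $t$ clipped to $[-r,r]$. Use the loss $\phi((x_i,y),t)=-y\,[t-s_i]_r$ with $y\in\{\pm1\}$, and put
$$\tau=\min\Big\{\frac14,\ \max\Big\{\frac14\sqrt{\frac dn},\ \frac d{9n\epsilon}\Big\}\Big\}.$$
Under $P_v$, the input is uniform on the $x_i$ and $\mathbb E[y\mid x_i]=\tau v_i$. Then
$$R(h)=-\frac\tau d\sum_iv_i[h(x_i)-s_i]_r,\qquad R(f^*)=R(f_v)=-\tau r .$$

Flipping one $v_i$ changes $P_v$ by $\tau/d$ in total variation and by at most $3\tau^2/d$ in relative entropy. By Pinsker's inequality and (6), it changes the output law in total variation by at most
$$\min\Big\{\sqrt{\frac{3n\tau^2}{2d}},\ \frac{3n\epsilon\tau}d\Big\}\le\frac13 .$$
For uniform $v$, it follows that $\mathbb E\,v_i[h(x_i)-s_i]_r\le r/3$, where $h$ is the output. The average excess risk is thus at least $2\tau r/3$.

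**Part (b), upper bound.** Normalization gives $\mathrm{fat}(1)\ge1$ and $\mathrm{sk}(1/2)\ge1$. Hence $\Phi\ge n^{-1/2}$ and $\Psi\ge\frac12\min\{1,\frac1{n\epsilon}\}$. Apply Theorem 1 with $\zeta=1/n$, and recall that the excess risk is at most $2$.

**Part (b), lower bound.** Part (a) gives the term $\Phi$. For $\Psi$, use the loss $|t-y|$ for $y\in[-1,1]$, together with a null example $z_0$ whose loss is identically zero. Let $\mathcal A$ be $\epsilon$-DP with expected excess risk at most $\alpha$ under every distribution.

For $f\in\mathcal F$, a distribution $Q$ on $\mathcal X$ and $\tau\in(0,1]$, define $P_{f,Q,\tau}$ as follows. With probability $\tau$ it gives $(x,f(x))$ with $x\sim Q$, and otherwise it gives $z_0$. The excess risk of $h$ is then $\tau\|h-f\|_{L_1(Q)}$.

*Step 1: a two-point bound.* Take $x_0$ and $f_\pm\in\mathcal F$ with $f_\pm(x_0)=\pm1$. Let $Q$ be the point mass at $x_0$, and let $\tau=\min\{1,\frac1{6n\epsilon}\}$. By (6), the two output laws are within total variation $1/2$. The two excess risks therefore sum to at least $\tau$, so
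$$\alpha\gtrsim\min\Big\{1,\frac1{n\epsilon}\Big\}.\tag{7}$$

*Step 2: one distribution serves all models.* Fix $r\in(8\alpha,1]$, and put $\tau=8\alpha/r$ and $M=2e^{4n\tau\epsilon}$. Let $\mu$ be the law of $\mathcal A(z_0,\dots,z_0)$.

Run $\mathcal A$ on a sample from $P_{f,Q,\tau}$. By Markov's inequality, each of the following fails with probability at most $1/4$:

- the output satisfies $\|h-f\|_{L_1(Q)}\le r/2$;
- at most $4n\tau$ examples differ from $z_0$.

So on some dataset with the second property, the first has probability at least $1/2$. Group privacy gives
$$\mu\{h:\|h-f\|_{L_1(Q)}\le r/2\}\ge1/M\qquad\text{for all }f\text{ and }Q.\tag{8}$$

*Step 3: a sketch.* Fix $f$, and consider the probability measures $\nu\le M\mu$. Their error vectors $\big(\int|h(x)-f(x)|\,d\nu\big)_{x\in\mathcal X}$ form a compact convex set. For every $Q$, conditioning $\mu$ on the event in (8) yields such a $\nu$ whose $Q$-average error is at most $r/2$. By the minimax theorem, a single $\nu_f\le M\mu$ has error at most $r/2$ at every $x$.

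Draw a list of $2^b$ independent samples from $\mu$, where $b=\lceil\log_2(M\log(4/r))\rceil$. Accept each member $h$ with probability $\frac1M\frac{d\nu_f}{d\mu}(h)$, and select the first accepted one. It has law $\nu_f$.

The probability that none is accepted is $(1-1/M)^{2^b}\le r/4$, and in that case we select any member. The expected error at each input is at most $r/2+2\cdot r/4=r$. Therefore
$$r\,\mathrm{sk}(r)\le rb\lesssim n\epsilon\alpha+1 .$$
With (7), this gives $r\min\{1,\frac{\mathrm{sk}(r)}{n\epsilon}\}\lesssim\alpha$. The same bound is trivial for $r\le8\alpha$. Hence $\Psi\lesssim\alpha$. ∎

### A.5. Proof of Theorem 3

Fix the lists and $h\in\mathcal G_K$. The variable $X=\ell(z,h)-\ell(z,f^*)$ satisfies $|X|\le2$ and $\mathbb EX^2\le B\,\mathbb EX$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
$$\mathbb EX-\mathbb E_{P_n}X\le\sqrt{\frac{2Bt\,\mathbb EX}n}+\frac{3t}n\le\frac12\mathbb EX+\frac{(B+3)t}n .$$

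Take $t=\log(2N_K/\zeta)$ and a union bound over $\mathcal G_K$. Together with Lemma 3, this gives with probability at least $1-\zeta$
$$R(\hat h)-R(f^*)\le2\mathcal E+\frac{2(B+3)t}n .$$
Since $r_k/4\ge1/n$ for $k\le K$, we have $t\lesssim\mathrm{sk}(1/n)\log^2n+\log n\,\log(n/\zeta)$. The theorem follows from (3). ∎

### A.6. Proof of Theorem 4

We describe each sketch as a message sent with shared randomness. The list consists of the decodings of all possible messages. Each decoded function is finally clipped to $[-1,1]$, which cannot increase its error.

We use that $\mathbb E[\operatorname{sign}\langle\gamma,w\rangle\,\gamma]=\sqrt{2/\pi}\,w/\|w\|$ for a standard Gaussian vector $\gamma$ and $w\ne0$.

**The bound in terms of $p$.** In both classes,
$$|f_\theta(x)-f_{\theta'}(x)|\le\sum_l\|W_l-W_l'\|_{\rm op},$$
and this holds for all weights of operator norm at most one. Take an $(r/L)$-net of the operator norm unit ball in each layer. By the volume bound, this gives a deterministic list of at most $(3L/r)^p$ networks. So $\mathrm{sk}(r)\le\lceil p\log_2(3L/r)\rceil$.

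**The Frobenius class.** Define
$$\mathcal H_1=\{\langle w,\cdot\rangle:\|w\|\le1\},\qquad\mathcal H_{l+1}=\Big\{\sum_ja_j\sigma(f_j):f_j\in\mathcal H_l,\ \sum_j|a_j|\le1\Big\}.$$
All these functions take values in $[-1,1]$, and each class contains $0$.

A unit of layer $l$ with weight row $w$ has pre-activation $\|w\|f$ for some $f\in\mathcal H_l$. This follows by induction. If the previous layer $W$ has rows $w_j$, then a unit with row $v$ has pre-activation $\sum_jv_j\|w_j\|\sigma(f_j)$ by homogeneity, and $\sum_j|v_j|\|w_j\|\le\|v\|\|W\|_F\le\|v\|$. So the Frobenius class lies in $\mathcal H_L$.

Fix an integer $I\ge1$, and set $A_1=2$ and $A_{l+1}=18\,lI^2A_l$.

*Claim.* For $0\le i\le I$, every $f\in\mathcal H_l$ can be sent in at most $A_l4^i$ bits so that the decoded function $f^{(i)}$ satisfies
$$\mathbb E\big(f^{(i)}(x)-f(x)\big)^2\le l\,4^{-i}\qquad\text{for every }x.$$

For $i=0$, send nothing and put $f^{(0)}=0$. Let $i\ge1$. We use induction on $l$.

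For $l=1$, share $m=2\cdot4^i$ Gaussian vectors $\gamma_t$. Send the signs $s_t$ of $\langle\gamma_t,w\rangle$, each flipped independently with probability $(1-\|w\|)/2$. The estimate $\sqrt{\pi/2}\,\frac1m\sum_ts_t\langle\gamma_t,x\rangle$ is unbiased, and its variance is at most $\frac\pi{2m}\le4^{-i}$.

For $f\in\mathcal H_{l+1}$, write $f=\mathbb E[s\,\sigma(g)]$ for a random pair $(s,g)\in\{\pm1\}\times\mathcal H_l$. For $j=1,\dots,i$, let
$$Y_j=s\big(\sigma(g^{(j)})-\sigma(g^{(j-1)})\big).$$
One copy of $Y_j$ is specified by a sign and two messages, so it costs at most $1+A_l4^j+A_l4^{j-1}\le2A_l4^j$ bits. By the induction hypothesis, $\mathbb EY_j(x)^2\le9l\,4^{-j}$.

Send $m_j=9li\,4^{i-j}$ independent copies of each $Y_j$, using fresh shared randomness for every copy. Let $f^{(i)}$ be the sum over $j$ of their averages. Before clipping:

- Its mean telescopes to $\mathbb E[s\,\sigma(g^{(i)})]$, so its squared bias is at most $l\,4^{-i}$.
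- Its variance is at most $\sum_j9l\,4^{-j}/m_j=4^{-i}$.
- Its length is at most $\sum_j2m_jA_l4^j=18\,li^2A_l4^i\le A_{l+1}4^i$.

This proves the claim. Taking $i=I=\lceil\log_2(2\sqrt L/r)\rceil$ gives, for $r\ge\frac1{4n}$,
$$\mathrm{sk}(r)\le\frac{32L(18LI^2)^{L-1}}{r^2}\le\frac V{r^2}.$$

**The spectral class.** Let $w_i$ be the rows of $W_l$. Share a Gaussian vector $\gamma$. Choose row $i$ with probability $\|w_i\|/\beta_l$, and send $i$ and $s=\operatorname{sign}\langle\gamma,w_i\rangle$. With the remaining probability, send $i=1$ and an independent random sign.

The matrix $Z=\beta_l\sqrt{\pi/2}\,s\,e_i\gamma^\top$ satisfies
$$\mathbb EZ=W_l,\qquad\mathbb E\|Zv\|^2=\frac\pi2\beta_l^2\|v\|^2 .$$
Let $\hat W_l$ be the average of $m_l=\lceil\pi\beta_l\beta/r^2\rceil$ independent copies, and put $\kappa_l=\pi\beta_l^2/(2m_l)$. Then $\sum_l\kappa_l\le r^2/2$.

Let $a_l$ and $\hat a_l$ be the outputs of layer $l$ in the true and sketched networks, with $a_0=\hat a_0=x$. Since $\hat W_l$ is unbiased and independent of $\hat a_{l-1}$,
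$$\mathbb E\|\hat a_l\|^2\le(1+\kappa_l)\,\mathbb E\|\hat a_{l-1}\|^2,$$
$$\mathbb E\|\hat a_l-a_l\|^2\le\mathbb E\|\hat a_{l-1}-a_{l-1}\|^2+\kappa_l\,\mathbb E\|\hat a_{l-1}\|^2 .$$
The final mean squared error is thus at most $\prod_l(1+\kappa_l)-1\le e^{r^2/2}-1\le r^2$. The message has at most $(\pi\beta^2/r^2+L)\lceil\log_2(2H)\rceil\le V/r^2$ bits.

**The risk bound.** Scales $r<1/n$ contribute at most $1/n$ to $\Phi$ and $\Psi$. For $r\ge1/n$, Lemma 1(b) gives $\mathrm{fat}(r)\le96V/r^2$. So $\Phi\lesssim\sqrt{V/n}$.

Put $d=cp\log(nL)$. Since a minimum of two numbers is at most their geometric mean,
$$r\min\Big\{\frac V{r^2},d\Big\}\le\sqrt{Vd},\qquad r\min\Big\{1,\frac V{r^2n\epsilon}\Big\}\le\sqrt{\frac V{n\epsilon}} .$$
Hence
$$\Psi\le\frac1n+\min\Big\{\frac{\sqrt{Vd}}{n\epsilon},\sqrt{\frac V{n\epsilon}}\Big\}.$$
Lemma 2 and Theorem 1 give the displayed risk bound. Theorem 3, with $\mathrm{sk}(1/n)\le d$, gives the bound under Assumption 2. ∎
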